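\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{instance}{Instance}

\title{On Core Allocations with Personalized Bi-Valued Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exchange of indivisible goods, without money, among agents with additive \emph{personalized bi-valued utilities}. Each agent $i$ owns some goods and values every good at $a_i$ or $b_i$, where $a_i>b_i>0$. Her \emph{ratio} is $r_i=a_i/b_i$. For integer ratios, Jin and Tao characterized the exchanges that lead to a Pareto-optimal allocation. We ask whether the outcome can be chosen so that no group of agents prefers to trade on its own.

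If all ratios are integers, we compute in polynomial time an allocation in the \emph{rejective core}, a requirement stronger than Pareto-optimality and (weak) core stability together. For every non-integer ratio, the rejective core can be empty.

The core itself behaves differently. Call an instance \emph{liquid} if each agent values her endowment at least as much as the set of all her high-valued goods. If the instance is liquid and every $2r_i$ is an integer, a Pareto-optimal core allocation exists and can be computed in polynomial time. For every other ratio, the core can be empty, even in a liquid instance in which all agents share that ratio. Core existence for half-integer ratios without liquidity remains open.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In many allocation problems the goods already have owners, and the task is to reallocate them. A common requirement is that the new allocation be Pareto-optimal and leave no owner worse off~\citep{aziz2019}. This protects individuals, but a group of owners may still do better by leaving and trading among themselves. In this paper, we study when such departures can be prevented.

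\paragraph{The core.}
An allocation is in the \emph{core}, also called the weak core, if no group can redistribute its own endowments so that all its members strictly gain. The core is nonempty when every agent owns and wants a single good~\citep{shapley1974}. When agents consume several indivisible goods, it can be empty even for additively separable preferences~\citep{konishi2001}. For additive utilities with values in $\{0,1\}$, it is always nonempty~\citep{echenique2024}.

\paragraph{The rejective core.}
The core disregards every trade that needs the help of an indifferent agent. The \emph{rejective core}~\citep{konovalov2005} allows such help. A deviating group may contain agents who take back their endowments, and these must strictly gain. It may also contain helpers who contribute the bundles assigned to them, and these only need not to lose. An allocation that survives all such deviations is both Pareto-optimal and in the core.

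\paragraph{Personalized bi-valued utilities.}
Suppose that agent $i$ regards each good as \emph{large}, with value $a_i$, or \emph{small}, with value $b_i$, where $a_i>b_i>0$. \citet{jin2025} showed that if the ratios $r_i=a_i/b_i$ are integers, then every Pareto-dominated allocation can be improved by one of two kinds of exchange cycles. In their ``one-many exchange'', an agent pays for one large good with several small goods. Small goods thus serve as a currency, although one that is indivisible and in limited supply.

These exchanges settle who should hold the large goods, but they do not settle the price. Suppose that a seller owns one good, which is small for her and large for two buyers. Each buyer has ratio $4$ and owns four goods that are small for everyone. Selling to the first buyer for one small good is Pareto-optimal and harms nobody. However, the seller and the second buyer both prefer to trade at a price of two. This leads to our question: \emph{for which ratios are there always terms of trade that no group can improve upon?}

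\subsection{Our Results}
\label{sec:results}
We call $r$ a \emph{half-integer} if $2r\in\mathbb Z$, so integers are included. An instance is \emph{liquid} if each agent values her endowment at least as much as the set of all goods that are large for her. Table~\ref{tab:results} summarizes our existence results.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Allowed ratios & Rejective core & Core, liquid & Core, general\\
\midrule
integers only & nonempty & nonempty & nonempty\\
half-integers, not all integers & can be empty & nonempty & open\\
some $r$ with $2r\notin\mathbb Z$ & can be empty & can be empty & can be empty\\
\bottomrule
\end{tabular}
\caption{Every ``nonempty'' entry comes with a polynomial-time algorithm.}
\label{tab:results}
\end{table}

Our first result concerns integer ratios and arbitrary endowments. We compute in polynomial time an allocation in the rejective core, together with prices that certify it (Theorem~\ref{thm:integer}). The core guarantee persists if some agents have $b_i=0$ (Corollary~\ref{cor:zero}), so it contains the theorem of \citet{echenique2024} on $\{0,1\}$ values. Although a core allocation is easy to find, deciding whether a \emph{given} allocation is in the core is coNP-complete for every fixed integer ratio (Theorem~\ref{thm:verify}). The corresponding problem for Pareto-optimality is in P~\citep{jin2025}.

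Our second result concerns liquid instances with half-integer ratios. Certifying prices of the above kind need not exist here. Nevertheless, a Pareto-optimal core allocation exists and can be computed in polynomial time (Theorem~\ref{thm:half}). The algorithm trades along \emph{undirected} cycles, on which the half-units of payment cancel, and sells the remaining goods at a discount. A blocking group would need so many discounted goods that they would form another cycle.

Finally, both conditions on the ratios are tight. The rejective core can be empty for every non-integer ratio, and the core can be empty for every ratio that is not a half-integer (Theorem~\ref{thm:empty}). The examples are liquid and use a single common ratio.

\subsection{Related Work}

\paragraph{Existential results.}
The closest earlier result is the theorem of \citet{echenique2024} mentioned above, which is proved through the balancedness condition of \citet{scarf1967}. \citet{csaji2026} extend it to binary assignment valuations, a class incomparable with ours. In both settings all marginal values are $0$ or $1$. \citet{inoue2008} gives a general sufficient condition for a nonempty core in terms of discrete convexity. With divisible money and unit demand, the core is nonempty by a theorem of \citet{quinzii1984}.

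The rejective core is closely tied to competitive equilibria in which agents receive dividends on top of their incomes~\citep{mascolell1992,konovalov2005}. \citet{florig2010,florig2017} study these notions for goods that are indivisible for individuals but divisible in the aggregate. \citet{braverman2026} prove that the rejective core is nonempty in one-sided matching markets with fractional assignments. Our economies are finite and our allocations are integral.

\paragraph{Computational results.}
Pareto-optimality can be tested in polynomial time for a common ratio~\citep{aziz2019} and for personalized integer ratios, and the problem is coNP-complete for general ratios~\citep{jin2025}. The first step of our algorithm for integer ratios adapts the ascending auction of \citet{garg2006} for divisible linear exchange markets.

\paragraph{Other related work.}
For a common ratio, half-integers mark the boundary of tractability for Nash welfare~\citep{akrami2022} and for max-min allocation~\citep{vu2026}. In our liquid setting, the same boundary governs existence. Fair division without endowments is also well studied for personalized bi-valued goods. EFX allocations exist~\citep{jin2025}, even together with Pareto-optimality~\citep{efxpo2027}, and so do maximin share allocations~\citep{zhang2026}.

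\section{Preliminaries}
\label{sec:prelim}
There is a set $N$ of $n\ge1$ agents and a set $M$ of $m\ge1$ goods. Utilities are additive. Rescaling an agent's utility does not affect the stability notions below, so we assume that $u_i(g)\in\{r_i,1\}$ with $r_i>1$. The set $L_i=\{g:u_i(g)=r_i\}$ of goods that are large for $i$ may be empty. A good that is small for all agents is a \emph{coin}. For prices $p=(p_g)_{g\in M}$, we write $p(S)=\sum_{g\in S}p_g$.

An \emph{allocation} is a partition of $M$ into $n$ possibly empty bundles. Each instance comes with an allocation $\mathbf X$, the \emph{endowment}. We write $X_C=\bigcup_{i\in C}X_i$. The instance is \emph{liquid} if $u_i(X_i)\ge u_i(L_i)$ for all $i$. An allocation $\mathbf Y$ is \emph{individually rational} if $u_i(Y_i)\ge u_i(X_i)$ for all $i$. It is \emph{Pareto-optimal} if no allocation is weakly better for all agents and strictly better for one.

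\begin{definition}[Core]
A nonempty set $C\subseteq N$ \emph{blocks} $\mathbf Y$ if $X_C$ has a partition $(Z_i)_{i\in C}$ with $u_i(Z_i)>u_i(Y_i)$ for all $i\in C$. The \emph{core} consists of the allocations that are not blocked.
\end{definition}

\begin{definition}[Rejective Core]
\label{def:rejective}
A pair $(C,H)$ of disjoint sets of agents \emph{rejects} $\mathbf Y$ if there are bundles $Z_i\subseteq M$, for $i\in C\cup H$, such that:
\begin{enumerate}
\item the indicator vectors satisfy $\sum_{i\in C\cup H}\mathbf 1_{Z_i}\le\sum_{i\in C}\mathbf 1_{X_i}+\sum_{i\in H}\mathbf 1_{Y_i}$;
\item $u_i(Z_i)>u_i(Y_i)$ for all $i\in C$, and $u_i(Z_i)\ge u_i(Y_i)$ for all $i\in H$;
\item $u_i(Z_i)>u_i(Y_i)$ for at least one $i\in C\cup H$.
\end{enumerate}
The \emph{rejective core} consists of the allocations that are not rejected.
\end{definition}

Taking $H=\emptyset$ shows that the rejective core is contained in the core. Taking $(C,H)=(\emptyset,N)$ shows that its allocations are Pareto-optimal. Core allocations are individually rational, since a single agent can block.

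Condition~1 counts a good twice if it is both endowed to $C$ and assigned to $H$. This convention only makes our existence theorem stronger, and no good is counted twice in our counterexamples.

One cannot also let the members of $C$ be indifferent. Suppose that a seller owns one good, which is small for her and large for two buyers who own one coin each. Individual rationality gives each agent exactly one good. A buyer who misses the large good then gains by swapping endowments with the seller, who is indifferent.

We certify stability by prices.

\begin{definition}[Supporting Prices]
Positive prices $p$ \emph{support} $\mathbf Y$ if, for all $i\in N$ and $S\subseteq M$:
\begin{itemize}
\item[(P1)] $u_i(S)\ge u_i(Y_i)$ implies $p(S)\ge p(Y_i)$;
\item[(P2)] $u_i(S)>u_i(Y_i)$ implies $p(S)>\max\{p(X_i),p(Y_i)\}$.
\end{itemize}
\end{definition}

In particular, $\mathbf Y$ is then a competitive equilibrium in which each agent's budget is at least the price of her endowment. The next lemma is the standard argument for equilibria with dividends.

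\begin{lemma}
\label{lem:support}
An allocation with supporting prices is in the rejective core.
\end{lemma}
\begin{proof}
Suppose that $(C,H)$ rejects $\mathbf Y$. Then $p(Z_i)>p(X_i)$ for $i\in C$ and $p(Z_i)\ge p(Y_i)$ for $i\in H$. By Condition~3 and (P2), at least one of these inequalities is strict. Their sum contradicts Condition~1.
\end{proof}

\section{On Integer Ratios}
\label{sec:integer}
This section makes no assumption on the endowment.

\begin{theorem}
\label{thm:integer}
If every $r_i$ is an integer, then an allocation with supporting prices exists and can be computed in polynomial time. In particular, the rejective core is nonempty.
\end{theorem}

\begin{corollary}
\label{cor:zero}
Suppose that each agent has either an integer ratio or values $a_i>b_i=0$. Then a core allocation exists and can be computed in polynomial time.
\end{corollary}
\begin{proof}
Give each agent with $b_i=0$ the values $m+1$ and $1$ instead. A strict improvement under her original utility has more large goods, so it is also a strict improvement under the new utility. Hence a core allocation of the new instance is a core allocation of the original one.
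\end{proof}

\subsection{Technical Overview}
Our method, Algorithm~\ref{alg:main}, has three steps.
\begin{enumerate}
\item \textbf{Bidding step.} Agents bid for large goods in small increments. An agent's budget is the current price of her endowment plus a small allowance. Goods that receive no bid keep price $1$ and will serve as change.
\item \textbf{Rounding step.} Prices that differ by one increment are merged, so that each agent holds only her cheapest large goods. The allowance absorbs the error. Each agent's unspent income is then rounded down to a whole number of goods.
\item \textbf{Scaling step.} Some change may be left over. Giving it to an arbitrary agent could let her afford another large good. If necessary, we raise the prices of all assigned goods by a common factor until the change can be handed out safely.
\end{enumerate}

For any ratio of at least $m+1$, an agent compares bundles first by the number of large goods and then by the number of small goods. Since (P1) and (P2) depend only on these comparisons, we may assume that $r_i\le m+1$ for all $i$. For a price vector $p$, define
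\[
\rho_i(p)=\min\bigl(\{r_i\}\cup\{p_g:g\in L_i\}\bigr).
\]
Agent $i$ is \emph{eager} at $p$ if $\rho_i(p)<r_i$, that is, if some large good costs less than it is worth to her. We set
\[
\gamma=\frac1{3n},\qquad \varepsilon=\frac1{9nm^2},\qquad\text{so that}\qquad m^2\varepsilon=\frac\gamma3 .
\]

\begin{algorithm}[ht]
\caption{Bid, Round and Scale}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $q_g\leftarrow1$ for all $g\in M$ and $A_i\leftarrow\emptyset$ for all $i\in N$
\WHILE{some agent $i$ is eager at $q$ and $(|A_i|+1)\rho_i(q)\le q(X_i)+\gamma$}
\STATE Choose $g\in L_i$ with $q_g=\rho_i(q)$ (possibly $g\in A_i$ already)
\STATE Remove $g$ from its current holder, if any, and put it in $A_i$
\STATE $q_g\leftarrow q_g+\varepsilon$
\ENDWHILE
\STATE Round $q$ to obtain a valid state $(\mathbf A,p,s)$ (Lemma~\ref{lem:round})
\STATE Turn it into a clearing state (Lemma~\ref{lem:scale})
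\STATE Give each agent $i$ the set $A_i$ and $s_i$ of the unassigned goods
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:integer}}

\begin{definition}[Valid and Clearing States]
A \emph{state} $(\mathbf A,p,s)$ consists of pairwise disjoint sets $A_i\subseteq L_i$, prices $p_g\ge1$, and integers $s_i\ge0$. Write $\ell_i=|A_i|$, $\rho_i=\rho_i(p)$ and $U=M\setminus\bigcup_iA_i$. The state is \emph{valid} if:
\begin{itemize}
\item[(V1)] $p_g=1$ for $g\in U$, and $p_g=\rho_i$ for $g\in A_i$;
\item[(V2)] $p(X_i)<\ell_i\rho_i+s_i+1$ for every agent $i$;
\item[(V3)] $p(X_i)<(\ell_i+1)\rho_i$ and $s_i<\rho_i$ for every eager agent $i$;
\item[(V4)] $\sum_is_i\le|U|$.
\end{itemize}
A valid state is \emph{clearing} if (V4) holds with equality.
\end{definition}

We first show that a clearing state is all we need.

\begin{lemma}
\label{lem:clearing}
Given a clearing state, form an allocation $\mathbf Y$ by giving each agent $i$ the set $A_i$ and $s_i$ goods of $U$. Then $p$ supports $\mathbf Y$.
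\end{lemma}
\begin{proof}
If some good of $U$ is large for $i$, then $\rho_i=1<r_i$, and (V3) gives $s_i=0$. Thus every good that $i$ receives from $U$ is small for her, and
\[
u_i(Y_i)=r_i\ell_i+s_i,\qquad p(Y_i)=\rho_i\ell_i+s_i .
\]
Let $S$ contain $x$ large and $y$ small goods for $i$. Then $p(S)\ge\rho_ix+y$.

Suppose that $i$ is eager and $x>\ell_i$. Then $p(S)\ge(\ell_i+1)\rho_i$. By (V3), this exceeds both $p(X_i)$ and $p(Y_i)$, so (P1) and (P2) hold for $S$.

In all other cases $(r_i-\rho_i)(\ell_i-x)\ge0$, and therefore
\[
p(S)-p(Y_i)\ \ge\ u_i(S)-u_i(Y_i)+(r_i-\rho_i)(\ell_i-x)\ \ge\ u_i(S)-u_i(Y_i).
\]
This gives (P1). Utilities are integers, so $u_i(S)>u_i(Y_i)$ implies $p(S)\ge p(Y_i)+1$. By (V2), this exceeds $p(X_i)$, which gives (P2).
\end{proof}

\subsubsection{The Bidding Step}

\begin{lemma}
\label{lem:bid}
The loop in Algorithm~\ref{alg:main} stops after at most $9nm^4$ bids. At that point unassigned goods have price $1$, and each agent $i$ satisfies:
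\begin{enumerate}
\item[(a)] $\rho_i(q)\le q_g\le\rho_i(q)+\varepsilon$ for all $g\in A_i$;
\item[(b)] $\sum_{g\in A_i}(q_g-\varepsilon)\le q(X_i)+\gamma$;
\item[(c)] if $i$ is eager at $q$, then $(|A_i|+1)\rho_i(q)>q(X_i)+\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
A good receives bids only while its price is below $m+1$. It therefore receives at most $m/\varepsilon$ bids, for a total of at most $m^2/\varepsilon=9nm^4$. A good that has received a bid stays assigned. Statement (c) is the stopping condition. We show that (a) and (b) hold throughout.

The lower bound in (a) follows from $A_i\subseteq L_i$. The upper bound holds just after $i$ bids on $g$. It persists until the next bid on $g$, because $\rho_i(q)$ never decreases.

For (b), consider a bid by $i$. Let $\ell$ and $\rho$ be the values of $|A_i|$ and $\rho_i(q)$ just before it. Afterwards she holds at most $\ell+1$ goods, each of price at most $\rho+\varepsilon$. The left side of (b) is then at most $(\ell+1)\rho$, which is at most $q(X_i)+\gamma$ by the bidding condition. A bid by another agent does not increase the left side or decrease the right side.
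\end{proof}

\subsubsection{The Rounding Step}

\begin{lemma}
\label{lem:round}
A valid state can be computed in polynomial time.
\end{lemma}
\begin{proof}
Take $\mathbf A$ and $q$ from Lemma~\ref{lem:bid}, and let $W=\mathbb Z\cup\{q_g:g\in M\}$. All elements of $W$ are multiples of $\varepsilon$. Partition $W$ into \emph{runs}, the maximal subsets consisting of consecutive multiples of $\varepsilon$. There are $1/\varepsilon-1>m$ multiples of $\varepsilon$ strictly between consecutive integers. Hence a run contains at most one integer, and at most $m+1$ elements.

Let $\varphi$ send each element of $W$ to the integer in its run if there is one, and to the least element of its run otherwise. The map $\varphi$ is nondecreasing, fixes integers, and moves each point by at most $m\varepsilon$. Put $p_g=\varphi(q_g)\ge1$. Since $r_i$ is an integer,
\begin{equation}
\label{eq:round}
\rho_i(p)=\varphi(\rho_i(q)),\qquad\text{and}\qquad |p(S)-q(S)|\le\gamma/3\quad\text{for all }S\subseteq M.
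\end{equation}
For $g\in A_i$, Lemma~\ref{lem:bid}(a) puts $q_g$ and $\rho_i(q)$ in the same run. Unassigned goods keep price $1$. Thus (V1) holds. Define
\[
\sigma_i=p(X_i)-p(A_i)=p(X_i)-\ell_i\rho_i(p),\qquad s_i=\max\{0,\lfloor\sigma_i\rfloor\}.
\]
Then $\sigma_i<s_i+1$, which is (V2).

Let $i$ be eager at $p$. By~\eqref{eq:round}, she is also eager at $q$. Since $(\ell_i+1)m\varepsilon\le2\gamma/3$, Lemma~\ref{lem:bid}(c) gives
\[
(\ell_i+1)\rho_i(p)\ \ge\ (\ell_i+1)\rho_i(q)-2\gamma/3\ >\ q(X_i)+\gamma/3\ \ge\ p(X_i).
\]
In particular $\sigma_i<\rho_i(p)$, and so $s_i<\rho_i(p)$. This proves (V3).

Finally, Lemma~\ref{lem:bid}(b) and~\eqref{eq:round} give $\sigma_i\ge-\gamma-m\varepsilon-2\gamma/3\ge-2\gamma$. Hence $s_i\le\sigma_i+2\gamma$. As $\sum_i\sigma_i=p(U)=|U|$, we obtain $\sum_is_i\le|U|+2/3$. The sum is an integer, so (V4) follows.
\end{proof}

\subsubsection{The Scaling Step}

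\begin{lemma}
\label{lem:scale}
A valid state can be turned into a clearing state in polynomial time.
\end{lemma}
\begin{proof}
While $\sum_is_i<|U|$ and some $g\in U$ is large for some agent $i$, move $g$ to $A_i$. The state stays valid: we have $p_g=\rho_i=1$, and increasing $\ell_i$ preserves (V2) and (V3). If the state becomes clearing, we are done. Otherwise $U$ consists of coins, and $z:=|U|>\sum_is_i$.

If some agent is not eager, we increase her $s_i$ until the state is clearing. So assume that all agents are eager. For $\alpha\ge1$, let
\[
F(\alpha)=\sum_{i\in N}\bigl(\lceil\alpha\rho_i\rceil-1\bigr).
\]
Condition (V3) allows $s_i$ to be as large as $\lceil\rho_i\rceil-1$. If $F(1)\ge z$, we can again finish by increasing the numbers $s_i$. So assume that $F(1)<z$.

Let $\alpha_0=\min_ir_i/\rho_i>1$. For $\alpha\in[1,\alpha_0]$, obtain $p^\alpha$ from $p$ by multiplying all prices outside $U$ by $\alpha$. Every agent is eager at $p$ and $L_i\cap U=\emptyset$, so $\rho_i(p^\alpha)=\alpha\rho_i$. Thus (V1) holds at $p^\alpha$. Moreover, for every $i$,
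\begin{equation}
\label{eq:scale}
p^\alpha(X_i)\le\alpha\,p(X_i)<(\ell_i+1)\alpha\rho_i ,
\end{equation}
which gives the first inequality of (V3). It remains to choose $\alpha$ and new integers $s'_i$.

List the numbers $k/\rho_i$, for $i\in N$ and integers $k\ge1$, in nondecreasing order with multiplicity. Let $\beta$ be the $z$-th entry. Exactly $F(\alpha)$ entries are smaller than $\alpha$, so $\beta\ge1$.

\emph{Case 1: $\beta\ge\alpha_0$.}
Take $\alpha=\alpha_0$ and $s'_i=\lceil\alpha\rho_i\rceil-1$. Then $s'_i<\alpha\rho_i\le s'_i+1$, so (V2) and (V3) follow from~\eqref{eq:scale}. Also $\sum_is'_i=F(\alpha_0)<z$. An agent attaining the minimum in $\alpha_0$ is no longer eager, and we increase her $s'_i$ until the state is clearing.

\emph{Case 2: $\beta<\alpha_0$.}
Let $s'_i$ be the number of agent $i$'s entries among the first $z$. Then $\sum_is'_i=z$ and $s'_i\le\beta\rho_i\le s'_i+1$. By (V3) at $p$, we can choose $\alpha\in(\beta,\alpha_0]$ such that $\alpha\,p(X_i)<\beta(\ell_i+1)\rho_i$ for all $i$. Now $s'_i<\alpha\rho_i$, which completes (V3). Condition (V2) holds because
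\[
p^\alpha(X_i)<\beta(\ell_i+1)\rho_i\le\ell_i\alpha\rho_i+s'_i+1 .
\]
The admissible values of $\alpha$ form an interval whose endpoints are rationals of polynomial size, and we may take its midpoint.
\end{proof}

Lemmas~\ref{lem:round}, \ref{lem:scale} and~\ref{lem:clearing} produce an allocation with supporting prices. Together with Lemma~\ref{lem:support}, this proves Theorem~\ref{thm:integer}.

\subsection{Verifying a Given Allocation}

\begin{theorem}
\label{thm:verify}
Fix an integer $r\ge2$. Deciding whether a given allocation is in the core is coNP-complete, even if all ratios equal $r$, the instance is liquid, and the allocation is individually rational and Pareto-optimal.
\end{theorem}
\begin{proof}
A blocking set and its partition certify a negative answer. For hardness, we reduce from the NP-complete problem Exact Cover by 3-Sets~\citep{garey1979}: given a set $E$ of $3k$ elements and a family of triples in $E$, decide whether $k$ of the triples cover $E$.

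The goods are the elements of $E$ and some coins. A \emph{seller} owns $E$ and has no large goods. Each triple has a \emph{buyer}, who owns $3r$ coins and whose large goods are that triple. A \emph{dealer} owns $3rk$ coins, and her large goods are $E$. The instance is liquid. In $\mathbf Y$, the dealer buys $E$ from the seller for $3rk-k-1$ coins, and the buyers keep their endowments. This allocation is individually rational. It maximizes the sum of utilities, so it is Pareto-optimal.

If an exact cover exists, each of its $k$ buyers can pay $3r-1$ coins for her triple. These buyers and the seller each gain $1$ over $\mathbf Y$, so they block.

Conversely, suppose that $C$ blocks. Price the elements at $r$ and the coins at $1$, so that $u_i(S)\le p(S)$ for all $i$ and $S$. To gain strictly, the seller needs utility at least $p(X_i)-k$, a buyer needs $p(X_i)+1$, and the dealer needs $p(X_i)+k+2$. The total utility of $C$ is at most $p(X_C)$. Hence $C$ contains the seller and does not contain the dealer.

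Let $C$ contain $j$ buyers, whose triples leave $e$ elements uncovered. Its total utility is at most $p(X_C)-(r-1)e$, so $j+e\le k$. Together with $e\ge3k-3j$, this forces $j=k$ and $e=0$.
\end{proof}

\section{On Fractional Ratios}
\label{sec:fractional}
When a ratio is fractional, a large good is not worth a whole number of coins. We first show that halves can be handled in liquid instances, and then that no other fractional part can.

\subsection{Liquid Instances with Half-Integer Ratios}

\begin{theorem}
\label{thm:half}
If the instance is liquid and every $2r_i$ is an integer, then a Pareto-optimal core allocation exists and can be computed in polynomial time.
\end{theorem}

Let $v_g=\max_iu_i(g)$. Agent $i$ is a \emph{top agent} of $g$ if $u_i(g)=v_g$. A good $g$ is \emph{odd} if $v_g\notin\mathbb Z$.

\begin{definition}[Odd-Good Graph]
The \emph{odd-good graph} is an undirected multigraph on $N$. For each odd good $g$ and each top agent $i$ of $g$, it has an edge labeled $g$ between $i$ and the owner of $g$ in $\mathbf X$. This edge represents selling $g$ to $i$, and it is a loop if $i$ owns $g$. A \emph{trading cycle} is a cycle whose labels are pairwise distinct. Loops and pairs of parallel edges count as cycles.
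\end{definition}

Unlike the exchange cycles of \citet{jin2025}, a trading cycle need not be consistently directed. An agent on it may buy two goods or sell two goods.

\begin{lemma}
\label{lem:cycle}
In any subgraph of the odd-good graph, one can find a trading cycle, or decide that there is none, in polynomial time.
\end{lemma}
\begin{proof}
Loops and parallel edges can be found directly, and parallel edges have distinct labels. So assume that the graph is simple. Edges with the same label share the owner of that good, so two such edges on a cycle are consecutive. Viewing labels as colors, the trading cycles are therefore exactly the \emph{properly colored} cycles, in which consecutive edges have different colors.

\citet{yeo1997} proved that a nonempty edge-colored graph with no properly colored cycle has a vertex $w$ such that no component of the graph minus $w$ is joined to $w$ by edges of more than one color. In any graph, a vertex with this property lies on no properly colored cycle. Thus repeatedly deleting such vertices empties the graph if and only if it has no trading cycle. If there is one, we find it by deleting edges for as long as this test still reports a cycle.
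\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
We assign each good other than the coins to one of its top agents, and we set prices, as follows.
\begin{enumerate}
\item While there is a trading cycle, carry out the sales that its edges represent, at the prices $p_g=v_g$. Delete from the graph all edges labeled by the goods sold.
\item Let $D$ be the set of remaining odd goods. Assign each $g\in D$ to any top agent, at the discounted price $p_g=v_g-\frac12$.
\item Assign each good with integer $v_g>1$ to any top agent, at the price $p_g=v_g$. Coins have price $1$.
\end{enumerate}
This takes polynomial time by Lemma~\ref{lem:cycle}. The edges with labels in $D$ contain no trading cycle. All values are half-integers, so for every agent $i$ and good $g$,
\begin{equation}
\label{eq:discount}
u_i(g)-p_g\le
\begin{cases}
\frac12&\text{if $g\in D$ and $i$ is a top agent of $g$,}\\
0&\text{otherwise.}
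\end{cases}
\end{equation}
Let $A_i\subseteq L_i$ be the set assigned to $i$, and let $s_i=p(X_i)-p(A_i)$.

\emph{Feasibility.}
Only the goods sold in Step~1 have non-integer prices. Each cycle through $i$ contributes exactly two such prices to $s_i$, with signs, and a loop contributes the same price once with each sign. Hence $s_i$ is an integer.

No loop remains after Step~1, so the owner of a good in $D$ is not a top agent of that good. By~\eqref{eq:discount} and liquidity,
\[
p(X_i)\ge u_i(X_i)\ge u_i(L_i)\ge u_i(A_i)\ge p(A_i).
\]
Thus $s_i\ge0$. Also, $\sum_is_i$ equals the number of coins. We obtain an allocation $\mathbf Y$ by giving each agent $i$ the set $A_i$ and $s_i$ coins. Every good goes to a top agent, so $\mathbf Y$ maximizes the sum of utilities and is Pareto-optimal. Moreover,
\[
u_i(Y_i)\ge p(A_i)+s_i=p(X_i).
\]

\emph{Stability.}
Suppose that $C$ blocks $\mathbf Y$ with the partition $(Z_i)_{i\in C}$ of $X_C$. Each member gains at least $\frac12$, so $u_i(Z_i)\ge p(X_i)+\frac12$. Summing over $C$ gives
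\[
\sum_{i\in C}\bigl(u_i(Z_i)-p(Z_i)\bigr)\ge\frac{|C|}2 .
\]
By~\eqref{eq:discount}, the partition gives at least $|C|$ goods of $D$ to top agents. The owners of these goods also belong to $C$. We thus have at least $|C|$ edges on the vertex set $C$, with pairwise distinct labels in $D$. A forest on $C$ has at most $|C|-1$ edges, so these edges contain a trading cycle. This contradicts the end of Step~1.
\end{proof}

\subsection{Nonexistence for the Remaining Ratios}

\begin{theorem}
\label{thm:empty}
Let $r>1$ be a real number that is not an integer. There is a liquid instance with all ratios equal to $r$ whose rejective core is empty. If $2r\notin\mathbb Z$, there is such an instance whose core is empty.
\end{theorem}

The construction imitates the classical three-player majority game. Take $r=1.6$, and suppose that three sellers own one good each. Competing buyers gladly pay $3$ coins for two of the goods, but at most $4$ coins for all three. Two sellers therefore earn more per head than three do. Repeating this market many times makes the difference large enough for both sellers to gain a whole coin.

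We first find suitable group sizes for a general ratio. In this subsection, $\{t\}=t-\lfloor t\rfloor$ denotes the fractional part of $t$.

\begin{lemma}
\label{lem:sizes}
If $2r\notin\mathbb Z$, there are positive integers $x<k$ with $rx\notin\mathbb Z$ and $\lfloor rx\rfloor/x>\lfloor rk\rfloor/k$.
\end{lemma}
\begin{proof}
Let $\eta\in(0,\frac12)$ be the distance from $r$ to the nearest integer. Let $j=1$ if $\{r\}<\frac12$, and $j=2$ otherwise. Then $\theta=\{jr\}$ equals $\eta$ or $1-2\eta$, respectively. In both cases $\theta>0$ and $\theta+\eta<1$.

As $x$ increases, $rx$ moves around the circle $\mathbb R/\mathbb Z$ in a fixed direction, in steps of length $\eta$. Hence $\{rx\}\in(0,\eta]$ for infinitely many $x$. Choose such an $x>j\eta/\theta$, and let $k=x+j$. Then $\{rk\}=\{rx\}+\theta$ and $x\theta>j\{rx\}$. It follows that $\{rk\}/k>\{rx\}/x$. Subtracting both sides from $r$ gives the claim.
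\end{proof}

\begin{instance}
\label{ins:lots}
Let $k$ and $T$ be positive integers, and let $c=\lceil rk\rceil$. There are $k$ \emph{sellers}, who have no large goods. There are $T$ \emph{lots} of $k$ goods each, and each seller owns one good of each lot. Each lot has its own set of $k+T\lfloor rk\rfloor+1$ \emph{buyers}. Each buyer owns $c$ coins, and her large goods are exactly the goods of her lot. All ratios equal $r$.
\end{instance}

This instance is liquid, since $c\ge rk$. A buyer is \emph{idle} in an allocation if she holds exactly $c$ goods and all of them are small for her.

\begin{lemma}
\label{lem:idle}
In every individually rational allocation $\mathbf Y$ of Instance~\ref{ins:lots}, the sellers have total utility at most $T\lfloor rk\rfloor$, and every lot has an idle buyer.
\end{lemma}
\begin{proof}
Let buyer $i$ hold $\ell_i$ large goods. Individual rationality says that $|Y_i|+(r-1)\ell_i\ge c$. Hence the integer
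\[
e_i=|Y_i|-c+\lfloor(r-1)\ell_i\rfloor
\]
is nonnegative. Let $Q$ be the number of goods held by the sellers, which is also their total utility. Counting all goods gives $Q+\sum_i(|Y_i|-c)=Tk$, where the sum is over buyers. The numbers $\ell_i$ of the buyers of one lot sum to at most $k$. Therefore
\[
Q+\sum_ie_i=Tk+\sum_i\lfloor(r-1)\ell_i\rfloor\le Tk+T\lfloor(r-1)k\rfloor=T\lfloor rk\rfloor .
\]
This bounds $Q$. Among the buyers of any lot, at most $k$ have $\ell_i>0$, and at most $T\lfloor rk\rfloor$ have $e_i>0$. At least one has $\ell_i=e_i=0$, and she is idle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:empty}]
If $2r\notin\mathbb Z$, take $x$ and $k$ from Lemma~\ref{lem:sizes}. If $2r$ is an odd integer, take $x=2$ and $k=3$. In both cases,
\begin{equation}
\label{eq:gap}
k\lfloor rx\rfloor\ge x\lfloor rk\rfloor+1 .
\end{equation}
Consider Instance~\ref{ins:lots} with $T=kx$. It suffices to rule out every individually rational allocation $\mathbf Y$. Let $C$ consist of $x$ sellers with the lowest utilities, and let $H$ contain one idle buyer from each lot. By Lemma~\ref{lem:idle}, the total utility of $C$ is at most $\frac xkT\lfloor rk\rfloor=x^2\lfloor rk\rfloor$.

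Consider the following trade. Each buyer in $H$ starts with $c$ coins. She pays $\lfloor rx\rfloor$ of them for the $x$ goods of her lot that belong to $X_C$, and so obtains utility $c+\{rx\}$. By~\eqref{eq:gap}, the sellers in $C$ collect
\[
T\lfloor rx\rfloor\ge x^2\lfloor rk\rfloor+x
\]
coins. Their utilities in $\mathbf Y$ are integers, so they can divide these coins so that each gains at least $1$.

Suppose that $2r\notin\mathbb Z$. Then $\{rx\}>0$, so the buyers strictly gain as well. Using the buyers' endowed coins, the set $C\cup H$ blocks $\mathbf Y$. Thus the core is empty, and so is the rejective core.

Now suppose that $2r$ is an odd integer and that $\mathbf Y$ is in the rejective core. Then $\mathbf Y$ is Pareto-optimal. If a good of some lot were held by an agent for whom it is small, an idle buyer of that lot could swap any of her goods for it. She would gain, and the other agent would not lose. Hence every good of a lot is held by an agent for whom it is large. In particular, each idle buyer holds exactly $c$ coins in $\mathbf Y$. The trade above can use these coins, none of which is in $X_C$. Thus $(C,H)$ rejects $\mathbf Y$, a contradiction.
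\end{proof}

Theorems~\ref{thm:integer}, \ref{thm:half} and~\ref{thm:empty} together give two exact characterizations.

\begin{corollary}
\label{cor:dichotomy}
Let $R\subseteq(1,\infty)$ be a nonempty set of ratios.
\begin{enumerate}
\item Every instance with ratios in $R$ has a nonempty rejective core if and only if all elements of $R$ are integers.
\item Every liquid instance with ratios in $R$ has a nonempty core if and only if all elements of $R$ are half-integers.
\end{enumerate}
\end{corollary}

\section{Discussions and Future Work}
We have determined which ratios guarantee a nonempty rejective core, and which guarantee a nonempty core in liquid instances. For the core with arbitrary endowments, one case is unresolved: \emph{is the core always nonempty when all ratios are half-integers?} We do not know the answer even for the common ratio $3/2$.

Neither of our methods settles this directly. By Lemma~\ref{lem:support} and Theorem~\ref{thm:empty}, supporting prices need not exist for any non-integer ratio. The cycle argument avoids supporting prices, but it needs all prices to be half-integers. When buyers run out of coins, prices are set by their budgets and can have other denominators.

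A second question is computational. For a fixed rational ratio that is not a half-integer, some instances have an empty core, and we do not know the complexity of recognizing them.

\begin{thebibliography}{99}

\bibitem[Akrami et~al.(2022)]{akrami2022}
H.~Akrami, B.~R. Chaudhury, M.~Hoefer, K.~Mehlhorn, M.~Schmalhofer, G.~Shahkarami, G.~Varricchio, Q.~Vermande, and E.~van Wijland.
Maximizing Nash social welfare in 2-value instances: Delineating tractability. arXiv:2207.10949, 2022.

\bibitem[arXiv:2612.48002(2027)]{efxpo2027}
EFX and Pareto optimality for personalized bivalued goods. arXiv:2612.48002, 2027.

\bibitem[Aziz et~al.(2019)]{aziz2019}
H.~Aziz, P.~Bir\'o, J.~Lang, J.~Lesca, and J.~Monnot.
Efficient reallocation under additive and responsive preferences. \emph{Theoretical Computer Science}, 790, 2019.

\bibitem[Braverman et~al.(2026)]{braverman2026}
M.~Braverman, J.~Liu, E.~Xue, and C.~Zhou.
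Stronger core results with multidimensional prices. arXiv:2603.17862, 2026.

\bibitem[Cs\'aji and Nguyen(2026)]{csaji2026}
G.~Cs\'aji and T.~Nguyen.
Core-stable kidney exchange via altruistic donors. arXiv:2602.10725, 2026.

\bibitem[Echenique et~al.(2024)]{echenique2024}
F.~Echenique, S.~Goel, and S.~Lee.
Stable allocations in discrete exchange economies. \emph{Journal of Economic Theory}, 2024. arXiv:2202.04706.

\bibitem[Florig and Rivera(2010)]{florig2010}
M.~Florig and J.~Rivera.
Core equivalence and welfare properties without divisible goods. \emph{Journal of Mathematical Economics}, 46, 2010.

\bibitem[Florig and Rivera(2017)]{florig2017}
M.~Florig and J.~Rivera.
Existence of a competitive equilibrium when all goods are indivisible. \emph{Journal of Mathematical Economics}, 72, 2017.

\bibitem[Garey and Johnson(1979)]{garey1979}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. Freeman, 1979.

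\bibitem[Garg and Kapoor(2006)]{garg2006}
R.~Garg and S.~Kapoor.
Auction algorithms for market equilibrium. \emph{Mathematics of Operations Research}, 31, 2006.

\bibitem[Inoue(2008)]{inoue2008}
T.~Inoue.
Indivisible commodities and the nonemptiness of the weak core. \emph{Journal of Mathematical Economics}, 44, 2008.

\bibitem[Jin and Tao(2025)]{jin2025}
J.~Jin and B.~Tao.
On Pareto-optimal and fair allocations with personalized bi-valued utilities. In \emph{WINE}, 2025. arXiv:2507.18251.

\bibitem[Konishi et~al.(2001)]{konishi2001}
H.~Konishi, T.~Quint, and J.~Wako.
On the Shapley--Scarf economy: The case of multiple types of indivisible goods. \emph{Journal of Mathematical Economics}, 35, 2001.

\bibitem[Konovalov(2005)]{konovalov2005}
A.~Konovalov.
The core of an economy with satiation. \emph{Economic Theory}, 25, 2005.

\bibitem[Mas-Colell(1992)]{mascolell1992}
A.~Mas-Colell.
Equilibrium theory with possibly satiated preferences. In \emph{Equilibrium and Dynamics: Essays in Honour of David Gale}. Macmillan, 1992.

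\bibitem[Quinzii(1984)]{quinzii1984}
M.~Quinzii.
Core and competitive equilibria with indivisibilities. \emph{International Journal of Game Theory}, 13, 1984.

\bibitem[Scarf(1967)]{scarf1967}
H.~Scarf.
The core of an $N$ person game. \emph{Econometrica}, 35, 1967.

\bibitem[Shapley and Scarf(1974)]{shapley1974}
L.~Shapley and H.~Scarf.
On cores and indivisibility. \emph{Journal of Mathematical Economics}, 1, 1974.

\bibitem[Vu et~al.(2026)]{vu2026}
T.~N.~A. Vu, T.~T. Nguyen, K.~Elbassioni, and J.~Rothe.
Settling the computational complexity of max-min allocation with ternary valuations. arXiv:2610.05237, 2026.

\bibitem[Yeo(1997)]{yeo1997}
A.~Yeo.
A note on alternating cycles in edge-coloured graphs. \emph{Journal of Combinatorial Theory, Series B}, 69, 1997.

\bibitem[Zhang(2026)]{zhang2026}
Y.~Zhang.
Exact MMS allocations under personalized bivalued valuations: Goods and chores. arXiv:2608.15822, 2026.

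\end{thebibliography}
\end{document}
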